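# Potential-based Bounds in On-line Prediction by a Tangent Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the general theorem of Cesa-Bianchi and Lugosi on potential-based decision strategies. The theorem bounds the growth of a concave function $f$ of a potential $\Phi$, and its usual proof expands $f\circ\Phi$ to second order. We instead replace $f$ by a single tangent line, chosen at the minimum of a function of one variable. Taylor's theorem is not used and $f\circ\Phi$ is never differentiated. The same bound results, and the assumption that $f$ has a second derivative is no longer needed.

**Keywords:** on-line learning, potential functions, Blackwell's condition, regret bounds, boosting

## 1. Introduction

Our setting is the sequential decision problem of Cesa-Bianchi and Lugosi (2003). A point of $\mathbb{R}^N$ starts at $\boldsymbol{R}_0=\boldsymbol{0}$. In round $t$, a decision and an outcome together determine a *drift* $\boldsymbol{r}_t=(r_{1,t},\ldots,r_{N,t})$, which moves the point to $\boldsymbol{R}_t=\boldsymbol{R}_{t-1}+\boldsymbol{r}_t$. The decision maker wants a *potential* $\Phi(\boldsymbol{R}_t)$ to grow slowly.

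**Example.** In prediction with $N$ experts, $r_{i,t}$ is the predictor's loss in round $t$ minus that of expert $i$. Then $R_{i,t}$ is the regret against that expert, and a bound on a potential such as $\sum_i e^{\eta R_{i,t}}$ controls all $N$ regrets at once.

Two assumptions are made.

1. **Generalized Blackwell's condition.** The decisions ensure that
$$\nabla\Phi(\boldsymbol{R}_{t-1})\cdot\boldsymbol{r}_t\le 0\qquad\text{for all } t\ge1. \tag{1}$$

2. **Additive potential.** There is a twice differentiable $\phi:\mathbb{R}\to[0,\infty)$ with $\Phi(\boldsymbol{u})=\sum_{i=1}^N\phi(u_i)$.

**Remark.** Condition (1) originates in the approachability theorem of Blackwell (1956). Its form for general potentials is due to Hart and Mas-Colell (2001) and to Grove, Littlestone, and Schuurmans (2001). The bound proved below is Theorem 1 of Cesa-Bianchi and Lugosi (2003). It reappears, with essentially the same proof, as Theorem 2.1 of their book (2006), and we know of no simpler earlier proof of the full statement. The framework of Gordon (2005) and Greenwald, Li, and Marks (2006) takes a one-step inequality as a hypothesis, to be verified for each potential. Kwon (2026) recovers the bound for polynomial potentials through Follow the Regularized Leader.

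The devices we use are classical. Subtracting a parabola and examining an extremum is how one proves Lagrange's remainder formula and Schwarz's theorem on the symmetric second derivative. Replacing a function, at an extremum, by a smoother one that touches it is the barrier method of Calabi (1958). It also underlies viscosity solutions, which Drenska and Kohn (2019) apply to scaling limits of the experts problem. In optimization, Mohammadi (2022) uses concavity to obtain descent inequalities for a concave function of a map with Lipschitz derivative. Our contribution is only the use of these devices to simplify the proof of the potential bound.

Section 2 contains the proof, compares it with the earlier one, and recovers the polynomial and exponential bounds. Section 3 treats boosting, for which Cesa-Bianchi and Lugosi need a variant of their proof as well as its conclusion.

## 2. General bounds

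The following is the theorem of Cesa-Bianchi and Lugosi, with "differentiable" in place of their "twice differentiable" for $f$.

**Theorem 1.** Suppose that assumptions 1 and 2 hold. Let $f$ be nondecreasing, concave, and differentiable on an interval containing the range of $\Phi$. If $C:\mathbb{R}^N\to[0,\infty)$ satisfies
$$f'(\Phi(\boldsymbol{u}))\sum_{i=1}^N\phi''(u_i)\,r_{i,t}^2\le C(\boldsymbol{r}_t)\qquad\text{for all }\boldsymbol{u}\in\mathbb{R}^N,\ t\ge1, \tag{2}$$
then, for every $t\ge1$,
$$f(\Phi(\boldsymbol{R}_t))\le f(\Phi(\boldsymbol{0}))+\frac12\sum_{s=1}^t C(\boldsymbol{r}_s).$$

**Remark.** The idea is that a concave function lies below its tangents, and that a minimum point stays a minimum point when the function is raised elsewhere.

**Proof.** Fix $t$, and let $g(x)=\Phi(\boldsymbol{R}_{t-1}+x\boldsymbol{r}_t)$ and $\delta=f(g(1))-f(g(0))$. Conditions (1) and (2) give $g'(0)\le0$ and $f'(g)\,g''\le C(\boldsymbol{r}_t)$. It suffices to show that $2\delta\le C(\boldsymbol{r}_t)$ and sum over the rounds.

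The continuous function $f(g(x))-\delta x^2$ has equal values at $0$ and $1$, so it attains its minimum over $[0,1]$ at some $\theta<1$. Replace $f$ by its tangent at $g(\theta)$, whose slope is $a=f'(g(\theta))\ge0$. This keeps the value at $\theta$ and lowers no other value, so $\theta$ also minimizes
$$\psi(x)=a\,g(x)-\delta x^2$$
over $[0,1]$. We have $\psi'(\theta)\le0$, since it equals $0$ if $\theta>0$ and $a\,g'(0)$ if $\theta=0$. Hence $\psi''(\theta)\ge0$, for otherwise $\psi'$ would be negative just to the right of $\theta$, contradicting minimality. That is,
$$2\delta\le a\,g''(\theta)\le C(\boldsymbol{r}_t).\qquad\square$$

**Remark.** The earlier proof has three main steps. It applies Taylor's theorem to $f\circ\Phi$, computes the Hessian of $f\circ\Phi$, and discards the terms containing $f''$ after collecting them into a square. It can be shortened by restricting to a segment, but it then still needs Taylor's theorem, the identity $(f\circ g)''=f''(g)(g')^2+f'(g)g''$, and the existence and sign of $f''$.

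The proof above has none of these steps. It uses the tangent inequality and the derivative tests at a minimum, and it differentiates only $a\,g(x)-\delta x^2$. Compared with the one-variable form of the earlier proof, which is already brief, the saving is in tools and calculation rather than in length.

**Remark.** The point of tangency matters. The obvious choice, the tangent at $g(0)$, only gives $\delta\le f'(g(0))\,(g(1)-g(0))$. For $f=\ln$ and $g(x)=\cosh(rx)$ this reads $\delta\le\cosh r-1$, whereas the theorem gives $\delta\le r^2/2$.

Note also that $f$ enters the proof only through its continuity and the inequality $f(z)\le f(y)+f'(y)(z-y)$. The same proof therefore covers a continuous concave $f$ with corners, provided that $f'(y)$ is read as the slope of a chosen nondecreasing supporting line at $y$. In that case $f\circ\Phi$ need not have even a first derivative.

For completeness we derive the two bounds used in most applications. The calculations are those of Cesa-Bianchi and Lugosi (2003), with some added care at points where derivatives fail to exist. Write $u_+=\max\{u,0\}$.

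**Corollary 1.** If (1) holds for $\Phi(\boldsymbol{u})=\sum_i(u_i)_+^p$ with $p\ge2$, then
$$\Big(\max_i R_{i,t}\Big)_+^2\le\Phi(\boldsymbol{R}_t)^{2/p}\le(p-1)\sum_{s=1}^t\|\boldsymbol{r}_s\|_p^2 .$$

**Proof.** The first inequality is immediate. For $p>2$, take $f(y)=(y+\varepsilon)^{2/p}$ with $\varepsilon>0$. By Hölder's inequality, the left side of (2) is at most
$$2(p-1)\left(\frac{\Phi(\boldsymbol{u})}{\Phi(\boldsymbol{u})+\varepsilon}\right)^{1-2/p}\|\boldsymbol{r}_t\|_p^2\le2(p-1)\|\boldsymbol{r}_t\|_p^2 .$$
Apply Theorem 1 and let $\varepsilon\to0$.

For $p=2$, where $\phi''(0)$ does not exist, sum the inequality $(u+r)_+^2\le u_+^2+2u_+r+r^2$ over coordinates and rounds, and use (1). $\square$

**Corollary 2.** If (1) holds for $\Phi(\boldsymbol{u})=\sum_i e^{\eta u_i}$ with $\eta>0$, then
$$\eta\max_i R_{i,t}\le\ln\Phi(\boldsymbol{R}_t)\le\ln N+\frac{\eta^2}{2}\sum_{s=1}^t\max_i r_{i,s}^2 .$$

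**Proof.** The first inequality is again immediate. With $f=\ln$, the left side of (2) is a weighted average of the numbers $\eta^2r_{i,t}^2$. Theorem 1 thus applies with $C(\boldsymbol{r}_t)=\eta^2\max_i r_{i,t}^2$. $\square$

## 3. Boosting

The analysis of boosting needs the first-order term that Theorem 1 discards. To retain it, we add a linear term to the parabola.

**Proposition 1.** Under the hypotheses of Theorem 1, with (1) omitted,
$$f(\Phi(\boldsymbol{R}_t))\le f(\Phi(\boldsymbol{R}_{t-1}))+b_t+\tfrac12C(\boldsymbol{r}_t),$$
where $b_t=f'(\Phi(\boldsymbol{R}_{t-1}))\,\nabla\Phi(\boldsymbol{R}_{t-1})\cdot\boldsymbol{r}_t$.

**Proof.** Define $g$ as before and let $\delta=f(g(1))-f(g(0))-b_t$. The function $f(g(x))-b_tx-\delta x^2$ has equal values at $0$ and $1$, so some $\theta<1$ minimizes it over $[0,1]$. By the tangent inequality, $\theta$ also minimizes $\psi(x)=a\,g(x)-b_tx-\delta x^2$, where $a=f'(g(\theta))$. Here $\psi'(\theta)=0$, the case $\theta=0$ being the definition of $b_t$. Thus $\psi''(\theta)\ge0$, and so $2\delta\le a\,g''(\theta)\le C(\boldsymbol{r}_t)$. $\square$

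Now take instances $v_1,\ldots,v_N$ with labels $\ell_i\in\{-1,1\}$, and weak hypotheses $h_1,h_2,\ldots$ with values in $[-1,1]$. With $\Phi(\boldsymbol{u})=\sum_i e^{u_i}$, set
$$\alpha_t=\frac{\sum_{i=1}^N\ell_i\,h_t(v_i)\,e^{R_{i,t-1}}}{\Phi(\boldsymbol{R}_{t-1})},\qquad r_{i,t}=-\alpha_t\,\ell_i\,h_t(v_i).$$
We obtain Corollary 6 of Cesa-Bianchi and Lugosi (2003), a form of the training error bound of Freund and Schapire (1997).

**Corollary 3.** The classifier $\operatorname{sgn}\big(\sum_{s=1}^t\alpha_sh_s\big)$ errs on at most $N\exp\big(-\frac12\sum_{s=1}^t\alpha_s^2\big)$ of the $N$ instances.

**Proof.** Use Proposition 1 with $f=\ln$. Then $b_s=-\alpha_s^2$, and we may take $C(\boldsymbol{r}_s)=\max_i r_{i,s}^2\le\alpha_s^2$. Summing gives $\ln\Phi(\boldsymbol{R}_t)\le\ln N-\frac12\sum_{s=1}^t\alpha_s^2$. Each misclassified instance has $R_{i,t}\ge0$ and so contributes at least $1$ to $\Phi(\boldsymbol{R}_t)$. $\square$
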